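# Consistency of Covariance Adjusted Ensemble Transforms

Claude

*Autonomous unpublished manuscript*

**Abstract**

Optimal transport resampling shrinks a particle cloud. The second-order ensemble transform filter and its differentiable version restore the covariance by adding the solution of a Riccati equation to the transport matrix. It has been expected that this correction disappears for large ensembles. We show that it need not, and that it can turn a consistent filter into an inconsistent one. For analytic models on compact convex state spaces of any dimension, we give a necessary and sufficient condition for consistency in terms of the orbits of the prior-to-posterior transport map. Even when consistency holds, convergence can be extremely slow. If the log-weights have a small range $\Lambda$, the error is at least $N^{-\gamma}$ with $\gamma$ of order $e^{-\pi^2/\Lambda}$, and this order is attained for monotone weights on an interval.

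## 1 Introduction

We first recall the ensemble transform and its covariance adjustment. We then summarize what is known about them and what is proved here.

### 1.1 Particle Filtering and Ensemble Transforms

Consider the first step of a particle filter on $\mathcal X\subset\mathbb R^d$. Particles $X^1,X^2,\dots$ are drawn independently from a prior $\beta$. The posterior is $\alpha=\omega\beta$, where $\omega$ is the likelihood normalized by $\beta(\omega)=1$. Put
$$\beta_N=\frac1N\sum_{i=1}^N\delta_{X^i},\qquad \omega_N=\frac{\omega}{\beta_N(\omega)},\qquad \alpha_N=\omega_N\beta_N=\sum_{i=1}^Nw^i\delta_{X^i}.$$
For $\epsilon\ge0$, let $\mathbf P=(p_{ik})$ minimize
$$\sum_{i,k}p_{ik}\Big(|X^i-X^k|^2+\epsilon\log\frac{Np_{ik}}{w^k}\Big)\tag{1}$$
among nonnegative matrices with row sums $1/N$ and column sums $w^k$. We write $\mathcal P$ for the corresponding coupling of $\beta_N$ and $\alpha_N$, and set $\mathbf K=N\mathbf P$.

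Let $\mathbf X$ be the $N\times d$ matrix of particles. Replacing the weighted particles by the rows of $\mathbf K\mathbf X$ gives the Ensemble Transform (ET) of [13] when $\epsilon=0$, and the differentiable ET (DET) of [6] when $\epsilon>0$.

### 1.2 Covariance Adjustment

Averaging reduces the covariance. Acevedo, de Wiljes and Reich [2] therefore take
$$\tilde{\mathbf X}=(\mathbf K+\mathbf\Delta)\mathbf X,\qquad \tilde\alpha_N=\frac1N\sum_{i=1}^N\delta_{\tilde X^i},$$
where $\mathbf\Delta$ is symmetric, $\mathbf\Delta\mathbf 1=\mathbf 0$, and
$$\mathbf K^\top\mathbf\Delta+\mathbf\Delta\mathbf K+\mathbf\Delta^2=\mathbf A:=N\,\mathrm{diag}(\mathbf w)-\mathbf K^\top\mathbf K.\tag{2}$$
Then $\tilde\alpha_N$ and $\alpha_N$ have the same mean and covariance. Corenflos, Thornton and Doucet [6, Section 6.2] give a differentiable implementation called C-DET. We use this name for all $\epsilon\ge0$.

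### 1.3 Earlier Work and Contributions

The unadjusted ET is consistent [11, 13]. Convergence of the DET with vanishing $\epsilon$ is studied in [6] and quantified in [5] for compact state spaces and Lipschitz transport maps. The adjusted scheme is an established data assimilation method [17], but we know of no convergence theorem for it. The introduction of [2] states that the correction vanishes as $N\to\infty$, although one of the finite-ensemble experiments there reports statistically inconsistent samples.

We ask whether the adjustment preserves consistency, and obtain three results.

- We identify the solution of (2) computed in [2, 6] and give a variational formula for it.
- We characterize consistency of C-DET. It fails for a uniform prior with a smooth binary sensor, even when $\epsilon=0$.
- We show that the exponent of convergence is exponentially small for weakly informative observations, and determine its order.

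Several ideas are borrowed. The relation between Riccati equations and steering to zero with vanishing energy comes from Priola and Zabczyk [12]. Analytic families of eigenvectors are used as in linear dynamics [8]. Exponential loss of accuracy in analytic continuation along a channel is classical; see [16]. The proofs are collected in the Appendices.

## 2 The Correction as a Control Problem

### 2.1 A Variational Formula

Equation (2) can have many symmetric solutions. For equal weights and $\mathbf K=\mathbf I$, it is solved by $-2\mathbf\Pi$ for every orthogonal projection $\mathbf\Pi$. The uniqueness statement in [6, Proposition 6.1] must therefore be restricted as follows.

**Proposition 2.1.** For distinct particles, positive weights and any $\epsilon\ge0$, equation (2) has exactly one positive semidefinite solution $\mathbf\Delta$, and $\mathbf\Delta\mathbf 1=\mathbf 0$. It is the limit of the flow used in [2],
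$$\dot{\mathbf\Delta}_\tau=\mathbf A-\mathbf K^\top\mathbf\Delta_\tau-\mathbf\Delta_\tau\mathbf K-\mathbf\Delta_\tau^2,\qquad\mathbf\Delta_0=\mathbf 0,\tag{3}$$
and it is the solution selected by the matrix sign method of [6]. For any complex function $f$ on the particles,
$$\|f\|_{\mathbf\Delta}^2:=\frac1Nf^*\mathbf\Delta f=\min_{v_0=f}\int_0^\infty\!\!\int|\dot v_t(x)+v_t(y)|^2\,\mathcal P(\mathrm dx,\mathrm dy)\,\mathrm dt,\tag{4}$$
where the minimum is over $v\in H^1(0,\infty;\mathbb C^N)$.

From now on $\mathbf\Delta$ denotes this solution.

### 2.2 Reduction to a Single Quantity

**Assumption 2.1.** The set $\mathcal X$ is compact and convex with nonempty interior. The prior has a continuous positive density on $\mathcal X$, and $\omega$ is positive, Lipschitz and nonconstant. The optimal transport map from $\beta$ to $\alpha$ is $T=\nabla\varphi$, where $\varphi$ is real-analytic near $\mathcal X$ and $\nabla^2\varphi\succ0$ on $\mathcal X$.

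This assumption is in force throughout. For $d=1$ it holds whenever the prior density and the nonconstant weight are positive and analytic on a closed interval.

We allow any sequence $\epsilon=\epsilon_N\to0$, including $\epsilon_N=0$. Set
$$n=\min(N,1/\epsilon_N),\qquad a=\frac1{2d+5},\qquad \mathcal Q_N=\frac1N\mathrm{tr}(\mathbf X^\top\mathbf\Delta\mathbf X).$$
The function $\psi(y)=\max_{x\in\mathcal X}\{x\cdot y-\varphi(x)\}$ is Lipschitz on $\mathbb R^d$ and will serve as a test function. We write $W_p$ for the Wasserstein distances. Constants $C$ may depend on the model but not on $N$.

**Proposition 2.2.** Almost surely, for large $N$, the unadjusted DET has $W_2$ error at most $Cn^{-a}$, and C-DET satisfies
$$\tilde\alpha_N(\psi)-\alpha(\psi)\ge\mathcal Q_N-Cn^{-a},\qquad W_2(\tilde\alpha_N,\alpha)\le C\big(\mathcal Q_N^{1/2}+n^{-a}\big).\tag{5}$$

Thus C-DET is consistent exactly when $\mathcal Q_N\to0$. We have not optimized $a$; what matters is that it depends only on $d$.

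## 3 Large Ensembles

### 3.1 Consistency

Although the filter transports the particles only once, its limit depends on all iterates of $T$. The map $T$ is a bijection of $\mathcal X$, and every orbit $x_j=T^j(x)$, $j\in\mathbb Z$, has limits $x_{\pm\infty}$ (Lemma 8.1).

We call an orbit *neutral* if $\omega(x_{-\infty})=\omega(x_{+\infty})=1$. Its *spectrum* is the support of the periodic distribution $\sum_jx_je^{-ij\theta}$. We call it *band-limited* if its spectrum lies in $[-\pi/2,\pi/2]$.

**Proposition 3.1.** Let $\mathcal B$ be the set of points whose orbit is neutral and not band-limited. The following hold almost surely.

(a) If $\beta(\mathcal B)=0$, then $W_2(\tilde\alpha_N,\alpha)\to0$.

(b) If $\beta(\mathcal B)>0$, then $\liminf_N\tilde\alpha_N(\psi)>\alpha(\psi)$, and no subsequence of $(\tilde\alpha_N)$ converges weakly to $\alpha$.

In particular, C-DET is consistent if $\omega\ne1$ at every fixed point of $T$. On an interval the criterion can be checked by inspection.

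**Corollary 3.1.** Let $d=1$, and let $s_0<\dots<s_m$ be the points of $\mathcal X$ at which the prior and posterior distribution functions agree. Then C-DET is inconsistent if and only if $\omega(s_{i-1})=\omega(s_i)=1$ for some $i$.

### 3.2 Rate of Convergence

Neutrality is a special property, but slow convergence is not. Define
$$\delta_+=\log\max\omega,\qquad\delta_-=-\log\min\omega,\qquad\Lambda=\delta_++\delta_-,\qquad\rho=\frac{\min(\delta_+,\delta_-)}{\Lambda}\in(0,\tfrac12].$$

**Proposition 3.2.** Let $\Lambda\le1/4$. There are constants $C_d$, depending only on $d$, such that the following hold almost surely for large $N$.

(a) Suppose that $d=1$, or that $\nabla T-I$ is invertible at every fixed point of $T$. If $\gamma:=C_d\,\rho^{-1}e^{-\pi^2/\Lambda}<a$, then
$$\tilde\alpha_N(\psi)-\alpha(\psi)\ge n^{-\gamma}\qquad\text{and}\qquad W_1(\tilde\alpha_N,\alpha)\ge n^{-\gamma}\ge N^{-\gamma}.$$

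(b) If $d=1$ and $\omega$ is monotone, then
$$W_2(\tilde\alpha_N,\alpha)\le n^{-\gamma'},\qquad\gamma':=C_1^{-1}\rho^2e^{-\pi^2/\Lambda}.$$

### 3.3 Discussion

The following picture guides the proofs. For large $N$, the matrix $\mathbf K$ resembles the operator $Uf=f\circ T$. Along one orbit, $U$ is a weighted shift whose eigenvalues fill the annulus
$$\omega(x_{-\infty})<|z|^2<\omega(x_{+\infty}).$$
By (4), the correction is small on approximate eigenvectors with $\mathrm{Re}\,z>0$. Smallness reaches the left half of the annulus by analytic continuation. A thin annulus transmits only a fraction of order $e^{-\pi^2/\Lambda}$ of the exponent. For a neutral orbit the annulus is empty, and the correction survives.

### 3.4 Consistent Alternatives

Matching the covariance is not itself the difficulty. One may instead follow the DET by the affine optimal map between Gaussians with the current and desired moments. This map is applied to the prior ensemble in [2, Section 3], and V-DET in [6] is its coordinatewise analogue. Gelbrich's inequality [7] says that the $W_2$ distance between two measures is at least that between their moment-matched Gaussians. The affine step therefore moves the particles by $O(n^{-a})$ in root mean square. It restores the covariance exactly and retains the error bound of the DET.

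Stopping (3) at a fixed time also gives a consistent scheme, at the price of an inexact covariance (Remark 9.1). In case (b) of Proposition 3.1, the limits $\tau\to\infty$ and $N\to\infty$ do not commute.

## 4 Examples

### 4.1 A Binary Sensor

Let $\beta$ be uniform on $[-\pi,\pi]$, and observe $y=\pm1$ with probability $(1+yr\sin x)/2$, where $0<r<1$. Then $\omega(x)=1+yr\sin x$. The two distribution functions differ by $-yr(1+\cos x)/2\pi$, which vanishes only at $\pm\pi$. Since $\omega(\pm\pi)=1$, **C-DET is inconsistent for every $r$ and both observations**, while the ET and DET are consistent. Adding independent, uniform, unobserved coordinates gives examples in every dimension.

The error persists after propagation. For a Gaussian random walk transition, the predictive law $\tilde\alpha_N*\mathcal N(0,1)$ stays a positive total variation distance from $\alpha*\mathcal N(0,1)$. Otherwise, dividing characteristic functions would give a subsequence of $(\tilde\alpha_N)$ converging weakly to $\alpha$.

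### 4.2 A Truncated Gaussian Model

Let $\beta$ be the standard Gaussian conditioned on $[-1,1]$, and observe $y=1$ from $\mathcal N(hx,1)$ with $h>0$ small. Then $\omega\propto\exp(hx-h^2x^2/2)$ is increasing, $\Lambda=2h$, and $\rho\to1/2$ as $h\to0$. For $\epsilon_N\le1/N$, Proposition 3.2 gives, for large $N$,
$$N^{-C\exp(-\pi^2/(2h))}\le W_1(\tilde\alpha_N,\alpha)\le N^{-C^{-1}\exp(-\pi^2/(2h))},$$
with $C$ independent of $h$. Without the adjustment, the exponent is bounded below independently of $h$.

## 5 Conclusion

The Riccati adjustment makes two moments exact, but it can destroy consistency or reduce the exponent of convergence almost to zero. Both effects occur at the first resampling step. Our results are asymptotic and concern the exact solution of (2), so they do not contradict the gains reported in [2] for small ensembles. We have not treated unbounded state spaces or the accumulation of errors over time, and we have not identified the limit points in the inconsistent case.

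## 6 Appendix A: Proof of Proposition 2.1

*Existence.* Jensen's inequality gives $\mathbf A\succeq0$. By linear-quadratic control theory [15, Chapter 8], $f^\top\mathbf\Delta_\tau f$ is the minimum of $\int_0^\tau(v^\top\mathbf Av+|u|^2)\,\mathrm dt$ subject to $\dot v=-\mathbf Kv+u$ and $v_0=f$. This is nondecreasing in $\tau$. It is bounded because $v$ can be steered to zero in unit time. Hence $\mathbf\Delta_\tau$ increases to a positive semidefinite solution of (2).

*The eigenvalues of $\mathbf K$ are real and nonnegative.* For $\epsilon>0$, we have $\mathbf K=\mathbf D_1\mathbf G\mathbf D_2$, where $\mathbf D_1,\mathbf D_2$ are positive diagonal matrices and $\mathbf G\succeq0$ is a Gaussian kernel matrix. So $\mathbf K$ is similar to $(\mathbf D_1\mathbf D_2)^{1/2}\mathbf G(\mathbf D_1\mathbf D_2)^{1/2}$. For $\epsilon=0$, the positive off-diagonal entries contain no directed cycle, since moving mass from such a cycle to the diagonal would lower (1). So $\mathbf K$ is triangular after relabelling.

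*Stability.* Let $\mathbf\Delta\succeq0$ be any solution and put $\mathbf D=\mathbf K+\mathbf\Delta$. Then
$$\mathbf D^\top\mathbf D=N\,\mathrm{diag}(\mathbf w),\qquad\mathbf D^\top\mathbf\Delta+\mathbf\Delta\mathbf D=\mathbf A+\mathbf\Delta^2.$$
Suppose $\mathbf Dv=zv$ with $v\neq0$ and $\mathrm{Re}\,z\le0$. The second identity forces $\mathbf\Delta v=0$. Then $\mathbf Kv=zv$, so $z=0$, contradicting the first identity. All eigenvalues of $\mathbf D$ thus have positive real part.

*The formula.* Expanding the square and using the first identity gives
$$N\int|\dot v_t(x)+v_t(y)|^2\,\mathrm d\mathcal P=|\dot v_t+\mathbf Dv_t|^2-\frac{\mathrm d}{\mathrm dt}\big(v_t^*\mathbf\Delta v_t\big).$$
Integration proves (4), with minimizer $v_t=e^{-t\mathbf D}f$. The right side of (4) does not involve $\mathbf\Delta$, which proves uniqueness. The path $e^{-t}\mathbf 1$ has zero cost, so $\mathbf\Delta\mathbf 1=\mathbf 0$.

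*The two solvers.* Since $0\preceq\mathbf\Delta_\tau\preceq\mathbf\Delta$, we also have $\mathbf\Delta_\tau\mathbf 1=\mathbf 0$. Hence (3) agrees with the centred form of the flow in [2]. The sign method computes the stable invariant subspace of the Hamiltonian matrix
$$\mathbf H=\begin{pmatrix}-\mathbf K&-\mathbf I\\-\mathbf A&\mathbf K^\top\end{pmatrix},\qquad\text{and}\qquad\mathbf H\begin{pmatrix}\mathbf I\\\mathbf\Delta\end{pmatrix}=-\begin{pmatrix}\mathbf I\\\mathbf\Delta\end{pmatrix}\mathbf D.$$
That subspace is therefore the graph of $\mathbf\Delta$. □

## 7 Appendix B: Proof of Proposition 2.2

Partitioning $\mathcal X$ into cubes of side $N^{-1/(d+2)}$ gives $\mathbb EW_1(\beta_N,\beta)\le CN^{-1/(d+2)}$. McDiarmid's inequality and the Borel–Cantelli lemma give the same bound almost surely for large $N$. Since $\omega$ is Lipschitz,
$$W_1(\beta_N,\beta)+W_1(\alpha_N,\alpha)+\|\omega_N-\omega\|_\infty\le CN^{-1/(d+2)}.\tag{6}$$
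In all remaining proofs we fix a sequence of distinct particles satisfying (6), and take $N$ large.

**Lemma 7.1.** With $\nu=(d+2)^2$,
$$W_2(\beta_N,\beta)\le n^{-a},\qquad\int|y-T(x)|^2\,\mathrm d\mathcal P\le n^{-2a},\qquad\mathcal P\le n^\nu\,\beta_N\otimes\beta_N.\tag{7}$$

*Proof.* The first bound follows from (6), since $W_2^2\le CW_1$ on $\mathcal X$ and $2a<1/(d+2)$.

For the second, put $G(x,y)=\varphi(x)+\psi(y)-x\cdot y$. This function is Lipschitz and vanishes on the graph of $T$. Strong convexity of $\varphi$ gives $G(x,y)\ge C^{-1}|y-T(x)|^2$ on $\mathcal X^2$. Replacing $|x-y|^2$ by $2G$ in (1) does not change the minimizers.

By gluing couplings and using (6), there are $X'\sim\beta_N$ and $Y'\sim\alpha_N$ with $\mathbb EG(X',Y')\le CN^{-1/(d+2)}$. We apply the block approximation of [4]. Divide $\mathcal X$ into $O(n^d)$ cells of diameter at most $1/n$, and redraw $X'$ and $Y'$ independently from $\beta_N$ and $\alpha_N$ conditioned on their cells. This adds at most $C/n$ to the cost. The relative entropy of the new coupling is the mutual information of the cell labels, which is at most $C\log n$. As $\epsilon\le1/n$, optimality gives
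$$\mathcal P(G)\le Cn^{-1/(d+2)},\tag{8}$$
and the second bound follows.

If $N\le n^\nu$, the third bound follows from $p_{ik}\le1/N$. Otherwise $\epsilon=1/n$ and $W_1(\beta_N,\beta)\le Cn^{-d-2}$. Every ball of radius $\epsilon$ centred in $\mathcal X$ then has $\alpha_N$-mass at least $C^{-1}n^{-d}$. By the Sinkhorn equations, the logarithm of $\mathrm d\mathcal P/\mathrm d(\beta_N\otimes\alpha_N)$ is $C/\epsilon$-Lipschitz in $y$. This density integrates to one in $y$, so it is at most $Cn^d$. □

*Proof of Proposition 2.2.* By Jensen's inequality and (7), the rows of $\mathbf K\mathbf X$ are within $n^{-a}$ of the points $T(X^i)$ in root mean square. Also $W_2(T_\#\beta_N,\alpha)\le Cn^{-a}$. This proves the claim for the DET.

Both $\mathbf K^\top\mathbf K$ and $\mathbf D^\top\mathbf D$ are bounded by $N\,\mathrm{diag}(\mathbf w)$, so
$$\|\mathbf\Delta\|\le2\|\omega_N\|_\infty^{1/2}\le C.\tag{9}$$
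The correction therefore moves the particles by at most $C\mathcal Q_N^{1/2}$ in root mean square, which gives the upper bound in (5). For the lower bound, average the inequality $\psi(\tilde X^i)\ge X^i\cdot\tilde X^i-\varphi(X^i)$ to get
$$\tilde\alpha_N(\psi)\ge\mathcal Q_N+\alpha_N(\psi)-\mathcal P(G).$$
Now use (6) and (8). □

## 8 Appendix C: Orbits of the Transport Map

### 8.1 Limits of Orbits

The map $T$ is injective by strict convexity, and $T(\mathcal X)=\mathrm{supp}\,\alpha=\mathcal X$. Its inverse is also the gradient of an analytic function with positive definite Hessian. Writing $\beta(x)$ for the prior density, the change of variables formula reads
$$\beta(x)=\omega(Tx)\,\beta(Tx)\det\nabla T(x).\tag{10}$$
Thus $\det\nabla T=1/\omega$ at fixed points. The fixed points form a null set, because $T-\mathrm{id}$ is analytic and not identically zero.

The next lemma uses standard arguments for gradient methods [1, 9].

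**Lemma 8.1.** Every orbit has finite length, and $|x_{\pm j}-x_{\pm\infty}|=O(j^{-r})$ for some $r=r(x)>0$. For almost every $x$,
$$\nabla T(x_{+\infty})\preceq I\preceq\nabla T(x_{-\infty}).$$
For such $x$ we have $\omega(x_{-\infty})\le1\le\omega(x_{+\infty})$, and $\nabla T(x_{\pm\infty})=I$ if the orbit is neutral.

*Proof.* It suffices to treat forward orbits, since the same argument applies to $T^{-1}$. Put $V=\varphi-|\cdot|^2/2$ and $u_j=|x_{j+1}-x_j|=|\nabla V(x_j)|$. Convexity of $\varphi$ gives
$$V(x_{j+1})-V(x_j)\ge u_j^2/2.\tag{11}$$
For a nonconstant orbit, let $V_\infty=\lim V(x_j)$ and $e_j=V_\infty-V(x_j)>0$. The Łojasiewicz inequality states that $|V-V_\infty|^\vartheta\le C|\nabla V|$ near the compact set $\mathcal X\cap\{V=V_\infty\}$, for some $\vartheta\in(1/2,1)$. With (11), it gives for large $j$
$$e_j-e_{j+1}\ge C^{-1}e_j^{2\vartheta},\qquad e_j^{1-\vartheta}-e_{j+1}^{1-\vartheta}\ge C^{-1}u_j.$$
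The first inequality yields $e_j=O(j^{-1/(2\vartheta-1)})$. The second yields $\sum_{k\ge j}u_k\le Ce_j^{1-\vartheta}$.

Suppose $\nabla T$ has an eigenvalue greater than one at a fixed point. By the centre-stable manifold theorem [14, Theorem III.7], the points whose forward orbits stay in a small open neighbourhood of it lie in a $C^1$ disc of dimension less than $d$. Countably many such neighbourhoods cover all these fixed points. Any point converging to one of them lies in an iterated preimage of one of the discs, and these preimages are null. The last assertion follows from (10). □

### 8.2 Spectra of Orbits

For $c\in\ell^1(\mathbb Z)$, write $\hat c(\theta)=\sum_jc_je^{ij\theta}$. An open arc misses the spectrum of an orbit exactly when $\sum_jc_jx_j=0$ for all smooth $\hat c$ supported in that arc.

**Lemma 8.2.** If $c\in\ell^1$ decays exponentially in one direction and $\hat c$ vanishes on an arc, then $c=0$.

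*Proof.* The series $\sum c_jz^j$ is holomorphic in an annulus adjacent to the unit circle and continuous up to that circle. Apply Schwarz reflection and the identity theorem. □

**Lemma 8.3.** A nonconstant orbit has $\pi$ in its spectrum if it converges exponentially fast as $j\to+\infty$, or if $d=1$.

*Proof.* In the first case, apply Lemma 8.2 to the increments $x_{j+1}-x_j$. They are summable, and their spectrum lies in that of the orbit.

For $d=1$, it remains to treat $T'(x_{+\infty})=1$. By the Leau–Fatou theory [10, §10], the orbit eventually lies in a bounded petal. On this petal, $T$ is conformally conjugate to $s\mapsto s+1$ on a domain containing a right half-plane. Hence there is a bounded holomorphic function $\Phi$ on a right half-plane with $\Phi(j)=x_j$ for large $j$.

Suppose that the spectrum lies in $(-\sigma,\sigma)$ with $\sigma<\pi$. Choose a smooth even $\chi$ supported there and equal to one near the spectrum. Set
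$$F(s)=\sum_j\frac{x_j}{2\pi}\int\chi(\theta)e^{i(s-j)\theta}\,\mathrm d\theta.$$
Then $F$ is entire, $F(j)=x_j$, and $|F(s)|\le Ce^{\sigma|\mathrm{Im}\,s|}$.

Carlson's theorem [3, Chapter 9] says that a holomorphic function of exponential type less than $\pi$ in a right half-plane is zero if it vanishes at the integers there. So $F=\Phi$ in a right half-plane, and $F$ is bounded on a vertical line as well as on the real axis. The Phragmén–Lindelöf principle in the four resulting quadrants makes $F$ bounded, hence constant. This is a contradiction. □

*Proof of Corollary 3.1.* The points $s_i$ are the fixed points of $T$, and there are finitely many by analyticity. Every orbit in $(s_{i-1},s_i)$ has the two endpoints as its limits. By Lemma 8.3, no such orbit is band-limited. Apply Proposition 3.1. □

## 9 Appendix D: Proof of Proposition 3.1

### 9.1 Proof of Part (a)

Let $f$ be a coordinate function. By (5), it suffices to prove $\|f\|_{\mathbf\Delta}\to0$.

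*Step 1: a limiting control problem.* The operator $Uu=u\circ T$ is bounded on $L^2(\beta)$. Put $\Gamma_\tau=\int_0^\tau e^{tU}e^{tU^*}\mathrm dt$. For $\tau\ge1$ we have $\Gamma_\tau\succeq\Gamma_1\succeq C^{-1}I$, so the functions $h_\tau=\Gamma_\tau^{-1}f$ are bounded in $L^2(\beta)$. The path $v_t=e^{-tU}(f-\Gamma_th_\tau)$ goes from $f$ to $0$ in time $\tau$, and
$$\int_0^\tau\|\dot v_t+Uv_t\|^2\,\mathrm dt=\langle\Gamma_\tau h_\tau,h_\tau\rangle=\langle h_\tau,f\rangle.$$

Approximate $v$ in $H^1(0,\tau;L^2(\beta))$ by piecewise affine paths that have the same endpoints and take values in $C(\mathcal X)$. Extend these by zero and insert them in (4). By (7), $\mathcal P$ converges weakly to $(\mathrm{id},T)_\#\beta$. Hence $\limsup_N\|f\|_{\mathbf\Delta}^2\le\langle h_\tau,f\rangle$.

Let $h$ be a weak limit point of $h_\tau$ as $\tau\to\infty$. For $s\le\tau$ we have $\langle\Gamma_sh_\tau,h_\tau\rangle\le\langle h_\tau,f\rangle\le C$. Using weak lower semicontinuity, we obtain
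$$\limsup_N\|f\|^2_{\mathbf\Delta}\le\langle h,f\rangle,\qquad\int_0^\infty\|e^{tU^*}h\|^2\,\mathrm dt<\infty.\tag{12}$$
If $Ue=ze$, then $\beta(e\cdot e^{tU^*}h)=e^{tz}\beta(eh)$. Thus (12) forces $\beta(eh)=0$ whenever $\mathrm{Re}\,z\ge0$.

*Step 2: decomposition into orbits.* By (11), the Borel set
$$\mathcal S=\big\{x:V(x_{-1})<\tfrac12\big(V(x_{-\infty})+V(x_{+\infty})\big)\le V(x)\big\}$$
meets every nonconstant orbit exactly once. Define $m_j(x)$ for $j\in\mathbb Z$ by $m_0=1$ and $m_j=m_{j-1}/\omega(x_j)$. Since $T_\#\beta=\omega\beta$, we have $\beta(u)=\int m_j(x)u(x_j)\,\beta(\mathrm dx)$ for every $j$. Applying this to $u\mathbf 1_{T^j\mathcal S}$ and summing gives
$$\beta(u)=\int_{\mathcal S}\sum_jm_j(x)u(x_j)\,\beta(\mathrm dx).\tag{13}$$

Put $c_j=m_j(x)h(x_j)$. As $h\in L^2(\beta)$, for almost every $x\in\mathcal S$ we have $c\in\ell^1$ and $|c_j|\le C(x)m_j^{1/2}$.

For a Borel set $E\subset\mathcal S$, the function $e(x_j)=e^{ij\theta}\mathbf 1_E(x)$, $x\in\mathcal S$, satisfies $Ue=e^{i\theta}e$. Apply Step 1 and (13) for all $E$ and all rational $|\theta|\le\pi/2$. By continuity, $\hat c=0$ on $[-\pi/2,\pi/2]$ for almost every $x\in\mathcal S$.

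*Step 3: each orbit contributes zero.* Since $\beta(\mathcal B)=0$, almost every orbit is non-neutral or band-limited. In the first case, Lemma 8.1 shows that $m_j$ decays exponentially in one direction. Then $c=0$ by Lemma 8.2.

In the second case, use a smooth partition of unity to split $\hat c$ into pieces supported in $[\pi/2,5\pi/4]$ and $[3\pi/4,3\pi/2]$. Shift the first slightly to the right and the second slightly to the left, and mollify. This approximates $c$ in $\ell^1$ by sequences whose transforms are smooth and supported in $(\pi/2,3\pi/2)$. Hence $\sum_jc_jx_j=0$.

By (13), $\langle h,f\rangle=0$, and (12) completes the proof. □

**Remark 9.1.** For the flow stopped at time $\tau$, formula (4) holds on $[0,\tau]$ with a free endpoint. Approximating $v_t=e^{-tU}f$ as in Step 1 gives $N^{-1}f^\top\mathbf\Delta_\tau f\to0$. Since $\|\mathbf\Delta_\tau\|\le C$, the stopped scheme is consistent.

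### 9.2 A Dual Bound

With the particles fixed, define a random sequence $(Z_j)_{j\in\mathbb Z}$ as follows. Draw $Z_0\sim\beta_N$. Proceed forwards using the kernel $\mathcal P(\mathrm dy|x)$ and, independently, backwards using $\mathcal P(\mathrm dx|y)$. From here on, $\mathbb P$ and $\mathbb E$ refer to this sequence.

The marginals of $\mathcal P$ are $\beta_N$ and $\omega_N\beta_N$. Induction on $j\ge0$ therefore gives
$$\mathbb E\Big[u(Z_j,Z_{j+1})\prod_{k=1}^j\omega_N(Z_k)^{-1}\Big]=\mathbb E\Big[u(Z_{-j-1},Z_{-j})\prod_{k=0}^j\omega_N(Z_{-k})\Big]=\mathcal P(u).\tag{14}$$
By (7), both kernels are bounded by $Cn^\nu\beta_N$, and hence so is the law of each $Z_j$. It follows that
$$\mathbb P\big((Z_j,Z_{j+1})\in\cdot\,\big)\le n^{2\nu}\mathcal P\qquad\text{for all }j\in\mathbb Z.\tag{15}$$

**Lemma 9.1.** Let $E$ be an event such that $\mathbb P(E,\ (Z_j,Z_{j+1})\in\cdot\,)\le M_j\mathcal P$ for all $j$. Let $\hat c$ be smooth and supported in $(\pi/2,3\pi/2)$, and let $c_j(t)$ be the Fourier coefficients of $\exp(te^{i\theta})\hat c(\theta)$. Then
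$$\Big(\mathbb E\Big[\mathbf 1_E\Big|\sum_jc_jZ_j\Big|\Big]\Big)^2\le\mathcal Q_N\int_0^\infty\Big(\sum_j|c_j(t)|M_j^{1/2}\Big)^2\mathrm dt.\tag{16}$$

*Proof.* Let $v_t=e^{-t\mathbf D}\mathbf X$ and $R_t(x,y)=\dot v_t(x)+v_t(y)$. By Appendix A, $\int_0^\infty\|R_t\|^2_{L^2(\mathcal P)}\mathrm dt=\mathcal Q_N$. Since $\dot c_j=c_{j-1}$,
$$\frac{\mathrm d}{\mathrm dt}\sum_jc_j(t)v_t(Z_j)=\sum_jc_j(t)R_t(Z_j,Z_{j+1}).$$
The differentiated sum equals $\sum_jc_jZ_j$ at $t=0$. It tends to zero as $t\to\infty$, because $\cos\theta<0$ on the support of $\hat c$. Integrate in $t$ and use
$$\mathbb E\big[\mathbf 1_E|R_t(Z_j,Z_{j+1})|\big]\le M_j^{1/2}\|R_t\|_{L^2(\mathcal P)}.$$
The Cauchy–Schwarz inequality in $t$ gives (16). □

### 9.3 Proof of Part (b)

*Step 1: a test sequence.* By Lemma 8.1 and countable additivity, there are $b\in(0,1)$ and a subset of $\mathcal B$ of positive measure on which, with a common constant $C$,
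$$\nabla T(x_{\pm\infty})=I,\qquad\sum_{k=0}^j|x_{\pm k}-x_{\pm\infty}|\le C(1+j)^b\quad(j\ge0).\tag{17}$$

Fix $b<b'<b''<1$. Consider the Gevrey functions $\hat c$ supported in $(\pi/2,3\pi/2)$, meaning those with $\|\hat c^{(k)}\|_\infty\le C^{k+1}(k!)^{1/b''}$ for some $C$. A countable family of them is $C^2$-dense among the smooth functions supported in this arc. Orbits in $\mathcal B$ are not band-limited. We can therefore fix one such $c$, a number $\eta>0$, and a set $\mathcal B_0$ of positive measure on which (17) holds and $|\sum_jc_jx_j|\ge\eta$.

On a complex neighbourhood of the support of $\hat c$, we have $|\exp(te^{i\theta})|\le e^{-t/C}$. By Cauchy's estimates, the $k$th derivative of $\exp(te^{i\theta})\hat c(\theta)$ is at most $e^{-t/C}C^{k+1}(k!)^{1/b''}$ in modulus. Integrating by parts $k$ times and optimizing over $k$ gives
$$|c_j(t)|\le C\exp\big(-(t+|j|^{b''})/C\big).\tag{18}$$

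*Step 2: the sequence follows an orbit.* Couple $Z_0$ with $\xi\sim\beta$ so that $\mathbb E|Z_0-\xi|^2\le n^{-2a}$. Write $\xi_j=T^j\xi$ and put $J=\lceil(\log n)^{1/b'}\rceil$, so that $e^{CJ^b}=n^{o(1)}$. For $0\le j\le J$, let $E_j$ be the event that
$$\xi\in\mathcal B_0,\qquad|Z_0-\xi|\le n^{-a/2},\qquad|Z_{k+1}-TZ_k|\le n^{-a/2}\quad(0\le k<j).$$
On $E_j$, the distances $r_k=|Z_k-\xi_k|$ satisfy
$$r_{k+1}\le\big(1+C|\xi_k-\xi_{+\infty}|+Cr_k\big)r_k+n^{-a/2}\qquad(k<j).$$
By (17) and induction, for every $k\le j$,
$$r_k\le(J+1)\exp\big(CJ^b+CJn^{-a/4}\big)n^{-a/2}\le n^{-a/4}.$$

Since $\omega(\xi_{+\infty})=1$, equations (6) and (17) give $\sum_{k=0}^j|\log\omega_N(Z_k)|\le C(1+j)^b$ on $E_j$. By (14),
$$\mathbb P\big(E_j,\ (Z_j,Z_{j+1})\in\cdot\,\big)\le e^{C(1+j)^b}\mathcal P.\tag{19}$$
Markov's inequality and (7) now give $\mathbb P(E_j\setminus E_{j+1})\le e^{C(1+j)^b}n^{-a}$. Summing over $j<J$ shows that $\mathbb P(\{\xi\in\mathcal B_0\}\setminus E_J)\to0$.

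The same argument applies backwards, using $T^{-1}$ and the second identity in (14). Let $E$ be the intersection of $E_J$ with its backward analogue. Then $\mathbb P(E)\to\beta(\mathcal B_0)$, and $|\sum_jc_jZ_j|\ge\eta-o(1)$ uniformly on $E$.

*Step 3: conclusion.* For $|j|<J$, use (19) and its backward analogue. For $|j|\ge J$, use (15) and $n^{2\nu}\le e^{2\nu|j|^{b'}}$. Lemma 9.1 thus applies with $M_j=Ce^{C|j|^{b'}}$, which does not depend on $N$. By (18), the integral in (16) is finite. Hence $\liminf_N\mathcal Q_N>0$, and (5) gives $\liminf_N\tilde\alpha_N(\psi)>\alpha(\psi)$.

Finally, $\tilde\alpha_N$ has the same second moment as $\alpha_N$. Weak convergence of a subsequence to $\alpha$ would therefore imply convergence on the Lipschitz function $\psi$, which is impossible. □

## 10 Appendix E: Proof of Proposition 3.2

Throughout this appendix, $\kappa=2\pi/\Lambda$.

### 10.1 Proof of Part (a)

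We apply Lemma 9.1 with $E$ the whole space. Below, $\delta_\pm$ means $\delta_+$ for $j\ge0$ and $\delta_-$ for $j<0$. By (6), (14) and (15), we may take
$$M_j=C\min\big(e^{\delta_\pm|j|},n^{2\nu}\big).\tag{20}$$
Replacing $\omega_N$ by $\omega$ costs only a constant here, because the first term matters only for $|j|=O(\log n)$. By (7) and (20), the finite-dimensional laws of $(Z_j)$ converge to those of $(x_j)$ with $x\sim\beta$.

Some orbit has $\pi$ in its spectrum. For $d=1$ this is Lemma 8.3. Under the other hypothesis, Lemma 8.1 gives $\nabla T(x_{+\infty})\prec I$ for almost every $x$, and Lemma 8.3 again applies. By continuity in $x$, there is therefore a smooth $\hat k$ supported in $[\pi-\Lambda,\pi+\Lambda]$ with
$$\int\Big|\sum_jk_jx_j\Big|\,\beta(\mathrm dx)>0.\tag{21}$$

*Step 1: a smoothing kernel.* Put $\sigma=\pi/2-3\Lambda$ and $\zeta=\pi(\delta_--\delta_+)/(2\Lambda)$, so that $\cos\zeta=\sin\pi\rho\ge2\rho$. Define
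$$\Psi(\theta)=\cosh(\kappa\theta-i\zeta)-\cos\zeta+i\kappa\theta\sin\zeta.$$
Then
$$\mathrm{Re}\,\Psi(s+iy)=\cosh(\kappa s)\cos(\kappa y-\zeta)-\cos\zeta-\kappa y\sin\zeta.$$
In the strip $-\delta_+/2\le y\le\delta_-/2$ we have $|\kappa y-\zeta|\le\pi/2$. There, $\mathrm{Re}\,\Psi$ is at least $-5$ and is concave in $y$.

Define $\lambda$ by $\lambda\cos\zeta\,(\cosh\kappa\sigma-1)=2\nu\log n$. Then $|e^{-\lambda\Psi(\theta)}|\le n^{-2\nu}$ for real $|\theta|\ge\sigma$. Since $\kappa\sigma=\pi^2/\Lambda-6\pi>1$, there is a constant $C_d'$ depending only on $d$ with
$$\lambda\le C_d'\,\rho^{-1}e^{-\pi^2/\Lambda}\log n.\tag{22}$$

Let $\chi$ be a smooth cutoff equal to one on $[-\sigma,\sigma]$ and supported in $[-\sigma-\Lambda,\sigma+\Lambda]$. On the real line,
$$\mathrm{Re}\,\Psi\ge\tfrac12\kappa^2\theta^2\cos\zeta,\qquad\Psi=\tfrac12\kappa^2\theta^2\cos\zeta+O(|\theta|^3)\quad(\theta\to0).$$
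By Laplace's method, $I_\lambda=\int\chi e^{-\lambda\Psi}$ is asymptotic to a positive multiple of $\lambda^{-1/2}$, and $H=\chi e^{-\lambda\Psi}/I_\lambda$ is an approximate identity bounded in $L^1$.

Take $\hat c=H*\hat k$. It is supported in $|\theta-\pi|\le\pi/2-\Lambda$ and is bounded in $C^2$. Moreover $c\to k$ in $\ell^1$. By (21), the left side of (16) has a positive limit.

*Step 2: the coefficients.* We have
$$c_j(t)=\frac1{2\pi I_\lambda}\int\hat k(\vartheta)e^{-ij\vartheta}\int\chi(\theta)\,e^{-\lambda\Psi(\theta)-ij\theta}\exp\big(te^{i(\vartheta+\theta)}\big)\,\mathrm d\theta\,\mathrm d\vartheta.$$
In the inner integral, replace $[-\sigma,\sigma]$ by the other three sides of a rectangle. Its horizontal side is at height $-\delta_+/2$ if $j\ge0$, and at height $\delta_-/2$ if $j<0$.

The last factor is at most $e^{-t/C}$ in modulus on the whole contour, since $\mathrm{Re}\,e^{i(\vartheta+s+iy)}=e^{-y}\cos(\vartheta+s)$. The modulus of $e^{-\lambda\Psi-ij\theta}$ is at most $e^{5\lambda-\delta_\pm|j|/2}$ on the horizontal side, and at most $n^{-2\nu}$ on the remaining real segments. On each vertical side it is log-convex, so it is bounded by its values at the endpoints. Thus
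$$|c_j(t)|\le C\lambda^{1/2}e^{-t/C}\big(e^{5\lambda-\delta_\pm|j|/2}+n^{-2\nu}\big).$$
We use this bound for $|j|\le n^\nu$. For larger $|j|$, the $C^2$ bound on $\hat c$ gives $|c_j(t)|\le Ce^{-t/C}j^{-2}$. Summing against (20) yields
$$\sum_j|c_j(t)|M_j^{1/2}\le C\lambda^{1/2}e^{5\lambda}e^{-t/C}\log n.$$

Lemma 9.1 now gives $\mathcal Q_N\ge C^{-1}e^{-10\lambda}(\log n)^{-3}$. By (22), this is at least $n^{-\gamma/2}$ for large $N$ once $C_d>20C_d'$. The result follows from (5), the condition $\gamma<a$, and the Lipschitz continuity of $\psi$. □

### 10.2 Proof of Part (b)

To simplify notation, take $\mathcal X=[0,1]$ and $\omega$ nondecreasing. Then $T(x)>x$ on $(0,1)$. By (10),
$$T'(0)=e^{\delta_-},\qquad T'(1)=e^{-\delta_+},\qquad(T^j)'\le Ce^{\Lambda|j|}.$$
Linearization at the endpoints gives $T^{-j}(1/2)\asymp e^{-j\delta_-}$ and $1-T^j(1/2)\asymp e^{-j\delta_+}$ for $j\ge0$.

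*Step 1: approximate eigenvectors.* For small $\eta>0$, choose $f$ supported in $[\eta,1-\eta]$ and equal to the identity on $[2\eta,1-2\eta]$, with $|f|\le1$ and Lipschitz constant at most $C/\eta$. The constants below do not depend on $\eta$.

The forward orbit of $1/2$ passes $1-\eta$ within $\delta_+^{-1}\log(1/\eta)+C$ steps. Hence $T^{-j}(1-\eta)\le C\eta^{-1/\rho}e^{-j\delta_-}$, which bounds the length of the support of $f\circ T^j$. The other endpoint is treated in the same way. Thus, for $j\ge0$,
$$\|f\circ T^{\pm j}\|_{L^2(\beta)}\le C\eta^{-1/(2\rho)}e^{-j\delta_\mp/2}.\tag{23}$$

Put $L=\lceil a\log n/(2\Lambda)\rceil$ and $B=L\eta^{-1/(2\rho)}$. For $z=e^{u+i\theta}$ with $-\delta_-/2\le u\le\delta_+/2$, define
$$e_z=\sum_{|j|\le L}z^{-j}f\circ T^j.$$
Then $\|e_z\|_{L^2(\beta)}\le CB$, and $e_z$ has Lipschitz constant at most $CL\eta^{-1}e^{3\Lambda L/2}\le CBn^{3a/4}$. Moreover,
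$$e_z\circ T-ze_z=z^{-L}f\circ T^{L+1}-z^{L+1}f\circ T^{-L}.$$

Let $s(u)=\sin(\kappa(u+\delta_-/2))$. The distance from $u$ to either end of its range is at least $s(u)/\kappa$. By (23), the last display has $L^2(\beta)$ norm at most $CBn^{-as(u)/(4\pi)}$. Using (7) and the Lipschitz bound, we obtain
$$\|e_z\|_{L^2(\beta_N)}\le CB,\qquad\|e_z(y)-ze_z(x)\|_{L^2(\mathcal P)}\le CBn^{-as(u)/(4\pi)}.$$
The first bound and (9) give $\|e_z\|_{\mathbf\Delta}\le CB$ on the whole annulus. For $|\theta|\le\pi/2-\Lambda$, inserting $v_t=e^{-tz}e_z$ in (4) gives
$$\|e_z\|_{\mathbf\Delta}\le CBn^{-as(u)/(4\pi)}.\tag{24}$$

*Step 2: continuation around the annulus.* The function $\log(\|e_z\|_{\mathbf\Delta}/(CB))$ is subharmonic in $u+i\theta$. Consider the rectangle $-\delta_-/2\le u\le\delta_+/2$, $|\theta-\pi|\le\pi/2+\Lambda$. By Step 1, on its boundary this function is at most the harmonic function
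$$-\frac{a\log n}{4\pi}\,s(u)\,\frac{\cosh(\kappa(\theta-\pi))}{\cosh(\pi^2/\Lambda+2\pi)}.$$
The maximum principle extends this bound to the interior. Combine it with (24) and $s(0)=\sin\pi\rho\ge2\rho$. For all $|z|=1$, this gives
$$\|e_z\|_{\mathbf\Delta}\le CBn^{-\gamma_0},\qquad\gamma_0=\frac{a\rho}{2\pi}e^{-2\pi-\pi^2/\Lambda}.$$
The average of $e_z$ over the unit circle is $f$, so $\|f\|_{\mathbf\Delta}$ obeys the same bound.

Finally, (6) and (9) give $\|\mathrm{id}-f\|^2_{\mathbf\Delta}\le C(\eta+n^{-a}/\eta)$. Choosing $\eta=n^{-\rho\gamma_0}$ yields
$$\mathcal Q_N^{1/2}\le Cn^{-\gamma_0/2}\log n+Cn^{-\rho\gamma_0/2}.$$
The upper bound in (5) proves the claim, after enlarging $C_1$ if necessary. □
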